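# The divergence property in multiple-hidden i.i.d. models: a general criterion, and a phase transition from four sequences on

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-hidden i.i.d. model of Arribas-Gil describes $k$ sequences whose multiple alignment is not observed. Consistency of maximum likelihood rests on the positivity of an Information divergence rate $D$. We characterize the pairs of parameters at which $D$ vanishes, for any number of sequences, any tree and any positive indel and emission laws. We assume that the number of letters an ancestral position leaves in each sequence has mean one and an exponential moment. Entropy rates split the sequences into components, and $D=0$ exactly when the two parameters have the same components and, within each, the same joint cumulants of word counts. With a single component, $D=0$ exactly when the two laws of the infinite sequences are equivalent.

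We then ask which dependences tie sequences into a component, on a star tree with a common letter distribution. Every dependence among three sequences has a positive information rate, even when the sequences are pairwise independent. Sufficiently weak dependence of order four or more has rate zero, and no test on the infinite sequences detects it consistently. For dependence of pure order $k\ge4$, a sharp threshold separates the two behaviours.

## 1 Introduction

Statistical alignment treats the homology between biological sequences as a hidden variable and sums over it. The approach goes back to the TKF91 model of Thorne, Kishino and Felsenstein (1991). Its asymptotic study was begun by Arribas-Gil, Gassiat and Matias (2006) for two sequences and by Arribas-Gil (2009) for $k$ sequences. The latter paper introduces the multiple-hidden i.i.d. model, proves that its normalized log-likelihood converges, and reduces consistency to the *divergence property*: the rate $D(\theta|\theta_0)$ should be positive for $\theta\ne\theta_0$. It proves positivity when each parameter gives all letters a common distribution and these two distributions differ. The general case is left as a question.

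Identifiability has also been approached by other routes. Thatte (2006) and Xue, Legried and Fan (2024) recover TKF91 parameters from the law of the data. Daskalakis and Roch (2013) and Ganesh and Zhang (2019) estimate phylogenies from correlations between letter counts in long blocks. Jeong and Pernice (2026) show that a uniform binary sequence and its image through a deletion channel share information at a positive rate. These works concern particular evolution processes, and rely on single sequences or on pairs.

We give a necessary and sufficient condition for $D=0$ in the general model, under the mean and tail conditions above. Nothing is assumed about the correlations between sequences or about the marginals of the emission laws. The answer involves a phenomenon that pairwise alignment does not show: a dependence can be present at a positive fraction of the ancestral positions and still be undetectable, because the alignment that would reveal it cannot be found. On a star tree with a common letter distribution, we prove that this never happens for three sequences and does happen for four.

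The reason is geometric. An alignment of $k$ sequences is a directed path with $k-1$ transversal dimensions, so the likelihood resembles the partition function of a directed polymer. Polymers have a weak disorder phase in three or more transversal dimensions (Imbrie and Spencer, 1988; Bolthausen, 1989), and none in one or two (Comets and Vargas, 2006; Lacoin, 2010). Junk and Lacoin (2024) proved that the transition is sharp. Those theorems concern independent weights and do not apply here, where one letter enters the weights of a whole hyperplane. We borrow several of their ideas and indicate where.

Section 2 describes the model. Section 3 proves the general criterion. Sections 4 and 5 treat dependences among at most three and at least four sequences. Section 6 gives examples, and Section 7 discusses what remains open.

## 2 The multiple-hidden i.i.d. model

### 2.1 The model on a star tree

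Let $\mathcal A$ be a finite alphabet and $K=\{1,\dots,k\}$. The homology structure is an i.i.d. sequence $e_n=(\delta^{1:k},a^{1:k})\in\{0,1\}^k\times\mathbb N^k$ with law $\pi$. Put $J(e)=\{i:\delta^i=1\}$.

Step $n$ first emits a *column*, that is, one letter in each sequence of $J=J(e_n)$, with joint law $h_J$. It then appends to sequence $i$ a number $a^i$ of independent letters with law $f$. The parameter is $\theta=(\pi,\{h_J\},f)$.

Let $\Theta_0$ be the set of parameters for which $\pi$, all $h_J$ and $f$ are positive, and each $\delta^i+a^i$ has mean one and an exponential moment. The condition on the mean is Assumption 1 of Arribas-Gil (2009), and the exponential moment is our addition. Let $\Theta_{marg}\subset\Theta_0$ be the set on which all one-dimensional marginals of all $h_J$ equal $f$.

### 2.2 Arbitrary trees

A *tuple* is a $k$-tuple $x$ of finite words. We write $|x|\in\mathbb N^k$ for its vector of lengths and $\|x\|$ for its number of letters. For vectors, $\|\cdot\|$ is the $\ell^1$ norm.

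On any tree, the descendants of the $n$-th ancestral position form a tuple $g_n$, which we call a *block*. The blocks are i.i.d., and the sequences are obtained by concatenating them coordinatewise.

**Definition 1.** A law $p$ on tuples is *admissible* if $\mathbb E_p|g_1|=(1,\dots,1)$, if $\|g_1\|$ has an exponential moment, and if $p$ charges the empty tuple and every tuple made of a single letter.

Each $\theta\in\Theta_0$ defines an admissible law. So do the models on arbitrary trees of Arribas-Gil (2009, Section 5) under the same positivity and moment conditions, in particular TKF91 with equal insertion and deletion rates. The marginal $p_S$ of an admissible law on $S\subset K$ is admissible, and so is a product of admissible laws on disjoint sets of sequences.

We put $\xi_n=g_1\cdots g_n$ and $Z_n=|\xi_n|$. The infinite sequences $X^1,\dots,X^k$ have law $\nu_p$, and $\nu_p[x]$ is the probability that they begin with $x$. The *window* of size $\ell$ at $z$ is
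$$X[z,\ell]=(X^i_{z_i+1:z_i+\ell})_{i\in K}.$$
For $E\subset(\mathcal A^\ell)^k$ we write $\nu_p(E)=\mathbb P_p(X[0,\ell]\in E)$. Positive constants $c,C$ may depend on the laws considered and change from line to line.

### 2.3 Likelihoods and Information divergence rates

The likelihood computed by alignment algorithms is, up to a constant factor,
$$Q_q(x)=\mathbb P_q(\exists n\ge0:\ \xi_n=x).$$
The strong Markov property and admissibility give
$$Q_q(xy)\ge Q_q(x)Q_q(y),\qquad e^{-C\|x\|}\le Q_q(x)\le\nu_q[x].\tag{1}$$
By the theorem of Kingman (1968), $n^{-1}\log Q_q(\xi_n)$ converges $\mathbb P_p$-almost surely and in mean to
$$w(q|p)=\sup_n n^{-1}\mathbb E_p\log Q_q(\xi_n).$$
The Information divergence rate is $D(q|p)=w(p|p)-w(q|p)$.

We often use the following consequence of Markov's inequality and the Borel–Cantelli lemma.

**(P)** If $\zeta_n$ has law $\mu_n$ on a countable set, and $m_n$ is a measure whose total mass is at most polynomial in $n$, then almost surely $m_n(\zeta_n)\le n^C\mu_n(\zeta_n)$ for large $n$.

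**Lemma 1.** *For admissible $p,q$ we have $D(q|p)\ge0$. Moreover, $-\ell^{-1}\log\nu_p[X[0,\ell]]$ converges to $H_K:=-w(p|p)$, $\mathbb P_p$-almost surely and in mean.*

**Proof.** Apply (P) to $\xi_n$ and $m_n(x)=\nu_q[x]\mathbf 1\{\|x\|\le2kn\}$. For large $n$,
$$Q_q(\xi_n)\le\nu_q[\xi_n]\le n^Cp^{*n}(\xi_n)\le n^CQ_p(\xi_n),$$
where $p^{*n}$ is the law of $\xi_n$. This gives $D\ge0$. For $q=p$ it also gives $n^{-1}\log\nu_p[\xi_n]\to w(p|p)$. For any $\delta>0$, the window $X[0,\ell]$ eventually extends $\xi_{\lfloor(1-\delta)\ell\rfloor}$ and is a prefix of $\xi_{\lceil(1+\delta)\ell\rceil}$, which proves almost sure convergence. Convergence in mean follows from (1). $\square$

Arribas-Gil also defines a rate $D^*$, with $q^{*n}$ in place of $Q_q$. The proof shows that $D^*\ge D$, so our positivity results apply to $D^*$ too.

## 3 Divergence properties of Information divergence rates

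### 3.1 Components and word cumulants

Lemma 1 applied to $p_S$ defines the entropy rate $H_S$ of the sequences in $S$.

**Definition 2.** A set $S$ is *connected* if $H_S<H_{S'}+H_{S\setminus S'}$ for every nonempty proper subset $S'$. The *components* of $p$ are its maximal connected sets. We call $p$ connected if $K$ is.

The components form a partition of $K$, and $H_K=\sum_CH_C$. To see this, take a partition satisfying this identity with as many parts as possible. Its parts are connected. The difference $\sum_CH_{S\cap C}-H_S$ is a limit of normalized Kullback–Leibler divergences, so it is nonnegative and increases with $S$. It therefore vanishes for all $S$, and every connected set lies in one part.

Let $S\subset K$ have smallest element $i_0$, and let $w=(w_i)_{i\in S}$ be nonempty words. Put $\tau(L)=\min\{n:Z_n^{i_0}\ge L\}$. Let $N_{i_0}(L)$ count the occurrences of $w_{i_0}$ that start among the first $L$ letters of $X^{i_0}$. For $i\neq i_0$, let $N_i(L)$ count those of $w_i$ that start among the first $Z^i_{\tau(L)}$ letters of $X^i$.

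**Definition 3.** The *word cumulants* of $p$ on $S$ are
$$\kappa_p^S(w)=\lim_{L\to\infty}L^{-1}\operatorname{cum}\big(N_i(L),\,i\in S\big),$$
where $\operatorname{cum}$ is the joint cumulant.

The limit exists, as shown in Section 3.3. It is a word frequency for one sequence and an asymptotic covariance for two.

**Theorem 1.** *Let $p$ and $q$ be admissible.*

*i) $D(q|p)=0$ if and only if $p$ and $q$ have the same components and $\kappa_p^C=\kappa_q^C$ on each component $C$.*

*ii) If $D(q|p)>0$, then $\nu_p$ and $\nu_q$ are mutually singular.*

*iii) If $p$ is connected, the following are equivalent: $D(q|p)=0$; $\kappa^K_p=\kappa^K_q$; $\nu_p$ and $\nu_q$ are equivalent measures.*

**Corollary 1.** *Let $(p_\beta)$ be admissible laws indexed by a compact metric space, and let $p_\beta^\circ$ be $p_\beta$ conditioned on a nonempty block. Assume that for each $\beta$ and $\delta>0$, every $\beta'$ near $\beta$ satisfies $p^\circ_{\beta'}(g)\le e^{\delta\|g\|}p^\circ_\beta(g)$ for all $g$. Let $\hat\beta_n$ maximize $Q_{p_\beta}(\xi_n)$. Then, almost surely under $\beta_0$, every limit point of $\hat\beta_n$ has the same components as $\beta_0$ and the same word cumulants on them.*

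**Proof.** $Q_{p_\beta}(x)$ is the sum, over factorizations of $x$ into nonempty blocks, of products of $p_\beta^\circ$. Hence $Q_{p_{\beta'}}(x)\le e^{\delta\|x\|}Q_{p_\beta}(x)$ near $\beta$. Each $\beta$ with positive divergence rate thus has a neighbourhood that $\hat\beta_n$ eventually avoids. Countably many of these neighbourhoods cover all such $\beta$, and Theorem 1 concludes. $\square$

When $\beta_0$ is connected, part iii) shows that maximum likelihood confuses it only with parameters that no procedure based on the infinite sequences can separate from it.

The rest of this section proves Theorem 1.

### 3.2 Coupling with few edits

Let $d(x,x')$ be the least number of single-letter insertions and deletions that turn $x$ into $x'$. Write $p\approx q$ if the two laws of $X[0,n]$ can be coupled with expected distance $o(n)$. This is a version for tuples of the $\bar f$ distance of Feldman (1976). The relation $\approx$ is an equivalence relation, and it is preserved by marginals and products.

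**Proposition 1.** *$D(q|p)=0$ if and only if $p\approx q$, and then $p$ and $q$ have the same entropy rates $H_S$. Otherwise, for infinitely many $n$ there is $E_n\subset(\mathcal A^n)^k$ such that*
$$\nu_p(E_n^c)+\nu_q(E_n)\le e^{-cn}.\tag{2}$$

**Proof.** Let $F$ be $1$-Lipschitz for $d$. Truncate or pad the words of $\xi_{2n}$ to length $n$. The result equals $X[0,n]$ outside an event of probability $e^{-cn}$. Replacing $g_t$ by $g'_t$ moves it by at most $2(\|g_t\|+\|g'_t\|)$. The martingale increments of $F$ therefore have bounded exponential moments. So, for large $n$, $F(X[0,n])$ is within $\delta n$ of its mean with probability at least $1-e^{-c(\delta)n}$.

If $p\not\approx q$, Kantorovich duality gives, for infinitely many $n$, such a function whose two means differ by $cn$. This yields (2). Restrict the measure $x\mapsto\nu_q[x]$ to the tuples that begin with an element of $E_n$ and have at most $4kn$ letters. Its mass is at most $n^Ce^{-cn}$. By Markov's inequality, $Q_q(\xi_{2n})\le e^{-cn/2}Q_p(\xi_{2n})$ with $\mathbb P_p$-probability tending to one along these $n$. Hence $D(q|p)>0$.

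Now let $p\approx q$. Define $F_B(x)$ as the maximum of $\sum_j\log Q_q(x_j)$ over factorizations $x=x_1\cdots x_r$ with all $\|x_j\|\le B$. It is superadditive and at most $\log Q_q(x)$. It is Lipschitz for $d$, because the factor touched by an edit can be broken into single letters.

Given $\delta>0$, cut $\xi_n$ into groups of $N$ blocks, and break the groups with more than $B$ letters into single letters. Taking first $N$ and then $B$ large, we get
$$\liminf_n n^{-1}\mathbb E_qF_B(\xi_n)\ge w(q|q)-\delta.$$
Since $\mathbb E\,d(\xi_n,X[0,n])=o(n)$, the coupling transfers this bound to $\mathbb E_p$. Thus $w(q|p)\ge w(q|q)$. By symmetry and Lemma 1,
$$w(p|p)\ge w(q|p)\ge w(q|q)\ge w(p|q)\ge w(p|p).$$
So $D(q|p)=0$ and the rates $H_K$ agree. The same argument applies to marginals. $\square$

If a partition satisfies $H_K=\sum_CH_C$, the Kullback–Leibler divergence between the laws of $X[0,n]$ under $p$ and under $\bigotimes_Cp_C$ is $o(n)$. This excludes (2), so
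$$p\approx\textstyle\bigotimes_Cp_C.\tag{3}$$

The next lemma reduces the problem to one scale, in the spirit of the coarse graining of Comets and Vargas (2006).

**Lemma 2.** *If $p\approx q$ and $m$ is large enough, every $E\subset(\mathcal A^m)^k$ with $\nu_p(E)\ge1/2$ satisfies*
$$\sup_{z\in\mathbb N^k}\mathbb P_q(X[z,m]\in E)\ge m^{-2k-1}.$$

**Proof.** A *chain* is a family of windows belonging to $E$ that are disjoint and in the same order in every sequence. Group the blocks into *segments* of $2m$ consecutive blocks. We fix $m$ and let $n\to\infty$. The counts below hold with probability tending to one.

Under $p$, each segment independently begins with an element of $E$ with probability at least $1/3$. So $X[0,n]$ contains a chain of $n/(7m)$ windows. An edit destroys at most one of them. Hence under $q$, $X[0,n]$ contains a chain of $n/(8m)$ windows, which lie in the first $n/m$ segments.

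A window *uses* the segments from the first to the last letter of each of its words. A segment with $N$ letters is used by at most $N/m+2k$ windows of a chain. Call a segment *regular* if all its words have length in $[m,3m]$. For large $m$, the law of large numbers shows that at most $n/(16m)$ windows use an irregular segment. Each remaining window uses at most $2k$ segments, each of them used by at most $5k$ windows. We can therefore extract $j=\lceil n/(160k^2m)\rceil$ windows that use disjoint sets of regular segments.

Describe each word of these windows by its first segment, its starting position in that segment, and whether it ends there or in the next segment. There are at most $2^{kn/m}(6m)^{kj}$ descriptions of the family. For a fixed description, the $j$ events that the prescribed segments are regular and show an element of $E$ are independent.

Let $s$ be the supremum in the statement. Each of these events has probability at most $(6km+1)^ks$, since removing the other segments leaves a window at some $z\in[0,6km]^k$ in a copy of the process. If $s<m^{-2k-1}$, the total probability is at most $2^{kn/m}(C/m)^j$. For large $m$ this tends to zero, a contradiction. $\square$

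### 3.3 Mixing along the first sequence

Take $S=K$. Let $\Gamma_a$ be the list of the blocks $g_n$ with $\tau(a-1)<n\le\tau(a)$, and put $Y(a)=Z_{\tau(a)}$. Thus $Y(a)$ is the point of the true alignment that corresponds to letter $a$ of $X^1$.

A block giving $r\ge1$ letters to $X^1$ closes a nonempty list, which is followed by $r-1$ empty lists. So $(\Gamma_a)$ is regenerative, and its cycle length is aperiodic with an exponential moment. Let $\bar{\mathbb P}_p$ be the law of its stationary two-sided version. Conditioning on a cycle starting at $1$ gives back $\mathbb P_p$.

Under $\bar{\mathbb P}_p$, a cycle occupying $a,\dots,a+r-1$ carries the letters of $X^1$ with these indices. In the other sequences, the letters with positive index are those of $\Gamma_1,\Gamma_2,\dots$. The vector $Y(a)$ lists the last indices used up to $\Gamma_a$.

By coupling of renewal processes (Lindvall, 1992), $(\Gamma_a)$ is $\beta$-mixing at an exponential rate, and converges exponentially fast to stationarity under $\mathbb P_p$. Cramér's bound gives:

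**(M0)** Outside an event of probability $Ce^{-cd}$, $d$ given consecutive lists contain between $d/2$ and $2d$ letters of each sequence.

A variable is *$r$-local at $a$* if, for every $d\ge r$, its value is determined by $\Gamma_{a-d},\dots,\Gamma_{a+d}$ outside an event of probability $Ce^{-cd}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every negative power of $m$. We use two standard consequences of mixing.

**(M1)** Let $U_1,\dots,U_k$ be $r$-local at $a_1,\dots,a_k$, with $L^{2k}$ norms at most $B$. If $\Delta=\max|a_i-a_j|\ge3kr$, then $|\operatorname{cum}(U_1,\dots,U_k)|\le CB^ke^{-c\Delta}$.

Indeed, a gap of size $\Delta/k$ splits the variables into two groups. These can be coupled with independent groups outside an event of probability $Ce^{-c\Delta}$, and the cumulant of two independent groups is zero.

**(M2)** Let $r\ge\log^2m$, and let $U_a$ be $r$-local at $a$ and bounded by $B$. Let $a$ range over an arithmetic progression of step at most $r$ and extent between $m/10$ and $m$. Then w.o.p. the average of the $U_a$ is within $CB\sqrt{r/m}\,\log m$ of its mean.

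For this, group the indices into intervals of length $3r$, couple alternate groups with independent ones, and apply Hoeffding's inequality.

Let $\eta^1_a$ be the indicator that $w_1$ occurs at position $a$ of $X^1$. For $i\ge2$, let $\eta^i_a$ count the occurrences of $w_i$ in $X^i$ that start in $\Gamma_a$. These variables are $O(|w_i|)$-local, with moments bounded uniformly in $w$. By (M1), the limit in Definition 3 exists and equals
$$\kappa^K_p(w)=\sum_{a_2,\dots,a_k\in\mathbb Z}\operatorname{cum}_{\bar{\mathbb P}_p}(\eta_1^1,\eta^2_{a_2},\dots,\eta^k_{a_k}).\tag{4}$$

### 3.4 Locating the alignment

Suppose that $p$ is connected, and let $m_{S,\ell}$ be measures on $(\mathcal A^\ell)^S$ of polynomial mass. By (P) and Lemma 1, $\mathbb P_p$-almost surely the window $w=X[0,\ell]$ satisfies, for large $\ell$,
$$\sum_{\mathcal P}\prod_{S\in\mathcal P}m_{S,\ell}(w_S)\le e^{-c\ell}\nu_p[w].\tag{5}$$
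Here and below, $\mathcal P$ ranges over partitions of $K$ with at least two parts. Connectedness gives $\sum_{S\in\mathcal P}H_S>H_K$ for each of them.

**Lemma 3.** *Let $p$ be connected and $q$ admissible. There are a constant $C_0$ and sets $M_\ell\subset(\mathcal A^\ell)^k$ with the following properties.*

*a) $\mathbb P_p$-almost surely, $X[0,\ell]\in M_\ell$ for large $\ell$.*

*b) The event $\{X[z,\ell]\in M_\ell,\ \|z-Y(z_1)\|>C_0\ell\}$ has probability at most $Ce^{-c\ell}$ under $\mathbb P_p$ and $\mathbb P_q$, uniformly in $z\in\mathbb N^k$. For each $A$, the same holds under $\bar{\mathbb P}_q$ for $\|z\|\le A\ell$, with $c,C$ depending on $A$.*

**Proof.** Each word of a window occupies an interval of block indices. Link two sequences when their intervals intersect, and call the window *split* if the resulting graph is disconnected.

Work under $p$ or under $q$. Let $m_S(x)$ be the expected number of unsplit windows of size $\ell$, in the sequences of $S$, that equal $x$ and meet $g_1$. Such a window is complete once we have waited, after $g_1$, $k$ successive times for every sequence to gain $\ell$ letters. Hence $m_S$ has mass $O(\ell^k)$.

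The expected number of visits of the walk to a point is bounded. Summing over its position before the first block met, we see that any given window on $S$ is unsplit and equal to $x$ with probability at most $Cm_S(x)$.

The linked classes of a split window are emitted one after another. The strong Markov property at their completion times gives
$$\mathbb P(X[z,\ell]=w,\ \text{split})\le C\sum_{\mathcal P}\prod_{S\in\mathcal P}m_S(w_S).$$
Let $M_\ell$ be the set of $w$ for which the right side is at most $e^{-c\ell}\nu_p[w]$, both for $p$ and for $q$. For small $c$, (5) gives a). Summing over $M_\ell$, a window is split and in $M_\ell$ with probability at most $e^{-c\ell}$.

By (M0), outside an event of probability $Ce^{-c\ell}$, an unsplit window lies in lists within distance $O(\ell)$ of $z_1$, and $\|z-Y(z_1)\|\le C_0\ell$. This proves b) under $\mathbb P_p$ and $\mathbb P_q$.

Under $\bar{\mathbb P}_q$, restart the process at the first regeneration after $-4A\ell$. Outside an event of probability $Ce^{-c\ell}$, our window is one of $O(\ell^k)$ fixed windows of the restarted process. A union bound concludes. $\square$

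We call $z$ a *marker* if $X[z,\ell]\in M_\ell$. Markers are read from the data, yet lie close to the hidden alignment. This makes the word cumulants estimable.

**Proposition 2.** *If $p$ is connected and $p\approx q$, then $\kappa^K_p=\kappa^K_q$.*

**Proof.** For $k=1$ this holds because word counts are Lipschitz for $d$. Let $k\ge2$ and suppose that $\Delta=|\kappa^K_p(w)-\kappa^K_q(w)|>0$. We build a set $E$ that contradicts Lemma 2. Put
$$\ell=\lceil\log^2m\rceil,\qquad R=\ell^2,\qquad L=R^{2k}.$$

*The test.* Use coordinates relative to a window of size $m$. For $m/3\le a\le2m/3$, let $\hat Y(a)$ be the lexicographically first marker $y\in[0,m-\ell]^k$ with $a\le y_1\le a+R$. Let $\hat N^i_a$ count the occurrences of $w_i$ starting in $(\hat Y_i(a),\hat Y_i(a+L)]$. The window belongs to $E$ if two conditions hold:

- all the $\hat Y(a)$ exist and lie in $[m/4,3m/4]^k$;
- the joint cumulant of the empirical law of the vectors $\hat N_a$, $m/3\le a\le m/2$, is within $L\Delta/2$ of $L\kappa^K_p(w)$.

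*A local version.* In absolute coordinates, let $\tilde Y(a)$ be the lexicographically first marker $y$ with $a\le y_1\le a+R$ and $\|y-Y(a)\|\le C_1R$. Put $\tilde Y(a)=Y(a)$ if there is none. Here $C_1$ is a large constant. The corresponding signed counts are
$$\tilde N^i_a=\sum_{b=a+1}^{a+L}\eta^i_b+\beta^i_{a+L}-\beta^i_a,$$
where the boundary terms $\beta^i_a$ are stationary, $O(R)$-local, and of size $O(R)$ in $L^{2k}$.

Expand the cumulant of $\tilde N_a$ by multilinearity. By (M1), the terms without $\beta$ add up to $L\kappa^K(w)+O(1)$, and the others to $O(R^{2k-1})=o(L)$. Next apply (M2) to the products of the $\tilde N^i_a$, truncated at a power of $\log m$. It shows that w.o.p. their empirical cumulant is $L\kappa^K(w)+o(L)$. This holds under $p$ and under $q$, uniformly in the location of the window.

*Comparison.* By Lemma 3 b) and (M0), w.o.p. every marker in the window with first coordinate in $[a,a+R]$ is within $C_1R$ of $Y(a)$, for all the $a$ considered. If the first condition defining $E$ also holds, the balls of radius $C_1R$ around these $Y(a)$ lie inside the search region. Then $\hat Y$ and $\tilde Y$ select the same points. It follows that $\sup_z\mathbb P_q(X[z,m]\in E)$ is smaller than every negative power of $m$.

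Under $p$, successive groups of $2\ell$ blocks after $\tau(a)$ begin with an element of $M_\ell$ independently, with probability at least $1/2$. W.o.p. at least $\ell/8$ of these groups start before position $a+R$ of $X^1$. So for the window at $z=0$, all the $\hat Y(a)$ exist w.o.p., and they lie in $[m/4,3m/4]^k$ by the law of large numbers. Thus $\nu_p(E)\to1$, contradicting Lemma 2. $\square$

Conversely, the cumulant of long typical words is dominated by their joint occurrences near the alignment.

**Proposition 3.** *If $p$ is connected and $\kappa^K_p=\kappa^K_q$, then $\nu_p\ll\nu_q$.*

**Proof.** Let $w\in(\mathcal A^\ell)^k$. By (M1) we can choose $A$ so that the terms of (4) with some $|a_i|>A\ell$ add up to at most $e^{-(H_K+1)\ell}$, for both laws. Expand the remaining cumulants into moments. For $r\in\{p,q\}$, the full joint moments add up to
$$\mu_r(w)=\sum_{y\in\mathbb Z^k,\ y_1=0}\bar{\mathbb P}_r\big(X[y,\ell]=w,\ \mathcal N_y\big).$$
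Here $\mathcal N_y$ is the event that, for each $i\ge2$, letter $y_i+1$ of $X^i$ lies in a list $\Gamma_a$ with $|a|\le A\ell$.

The other products of moments are bounded by an expression like the left side of (5). The measures involved have polynomial mass, because for $i\ge 2$ the sum of $\eta^i_a$ over $w_i\in\mathcal A^\ell$ is the number of letters of $X^i$ in $\Gamma_a$, and for $i=1$ it is one.

Consider $y=0$ and the event that a cycle starts at $1$. Enlarging $A$ if necessary, (M0) gives $\mu_p(w)\ge c\nu_p[w]-e^{-(H_K+1)\ell}$. Equality of the cumulants, Lemma 1 and (5) now imply that $\mathbb P_p$-almost surely, for large $\ell$,
$$\nu_p[X[0,\ell]]\le C\mu_q(X[0,\ell]).\tag{6}$$

Let $G_j$ be the event that (6) and $X[0,\ell]\in M_\ell$ hold for all $\ell\ge j$. Then $\nu_p(G_j)\to1$. If an event $F$ depends on the first $\ell\ge j$ letters of each sequence, summing (6) gives
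$$\nu_p(F\cap G_j)\le C\sum_{y:\,y_1=0}\bar{\mathbb P}_q\big(X[y,\ell]\in F,\ \mathcal N_y,\ X[y,\ell']\in M_{\ell'}\text{ for }j\le\ell'\le\ell\big).$$

Fix $\delta<\min\{1/(2C_0),1/(10kA)\}$, and consider $y$ with $\ell'=\lfloor\delta\|y\|\rfloor\ge j$. If $\ell'>\ell$, then $\mathcal N_y$ has probability at most $Ce^{-c\|y\|}$ by (M0). If $\ell'\le\ell$, the event $X[y,\ell']\in M_{\ell'}$ has such a probability, by Lemma 3 b) and the exponential tail of $\|Y(0)\|$. Therefore
$$\nu_p(F\cap G_j)\le C\sum_y\min\{\nu_{q,y}(F),\,C_je^{-c\|y\|}\},$$
where $\nu_{q,y}$ is the $\bar{\mathbb P}_q$-law of the sequences read from $y$.

These sequences consist of a finite tuple $x$ followed by an independent sample of $\nu_q$. For fixed $x$, the law of this concatenation is at most $\nu_q/Q_q(x)$. So $\nu_{q,y}\ll\nu_q$, and the last sum tends to zero with $\nu_q(F)$, uniformly over cylinder events $F$. Hence $\nu_p(\cdot\cap G_j)\ll\nu_q$ for every $j$. $\square$

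**Proof of Theorem 1.** Part ii) follows from (2) and the Borel–Cantelli lemma.

Let $p$ be connected. If $D(q|p)=0$, Propositions 1 and 2 show that $q$ is connected and that the cumulants agree. Proposition 3, used in both directions, then shows that the laws are equivalent. Conversely, equal cumulants or equivalent laws give $\nu_p\ll\nu_q$, so $D(q|p)=0$ by ii). This proves iii).

For i), suppose $D(q|p)=0$. By Proposition 1 the components agree and $p_C\approx q_C$, so the cumulants agree by Proposition 2. Conversely, suppose that components and cumulants agree. Then $p_C\approx q_C$ by iii) and Proposition 1, and (3) gives
$$p\approx\textstyle\bigotimes_Cp_C\approx\bigotimes_Cq_C\approx q.\qquad\square$$

## 4 The case of two or three sequences

We now ask which dependences make a set connected. For $\theta\in\Theta_{marg}$, each sequence is i.i.d. with law $f$. Define
$$I_S=\sum_{i\in S}H_{\{i\}}-H_S,\qquad \bar h=\sum_{J\subset K}\pi(J(e)=J)\;h_J\otimes f^{\otimes(K\setminus J)},$$
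and let $\bar h_S$ be the marginal of $\bar h$ on $S$.

Let $\theta^\perp$ have the same $\pi$ and $f$ as $\theta$, with every $h_J=f^{\otimes J}$. Under $\theta^\perp$ all letters are independent. We write $\nu^\perp$ for their law and $\mathbb E^\perp$ for its expectation. The likelihood of $x$ under $\theta^\perp$ is the product $f(x)$ of its letter probabilities, times a probability involving only $|x|$. By (P), the latter is at least a negative power of $n$ at $x=\xi_n$. Hence
$$D(\theta^\perp|\theta)=D^*(\theta^\perp|\theta)=I_K.$$

**Theorem 2.**

*i) Let $p$ be admissible and $i\ne j$. Let $\Phi$ and $\Phi'$ be the sums of two functions $\varphi,\varphi':\mathcal A\to\mathbb R$ over the letters of the $i$-th and $j$-th words of $g_1$, respectively. If $\mathbb E\Phi=\mathbb E\Phi'=0$ and $\mathbb E\Phi\Phi'\neq0$, then $\{i,j\}$ is connected.*

*ii) Let $\theta\in\Theta_{marg}$ and $|S|\le3$. If $\bar h_S=f^{\otimes S}$, the sequences in $S$ are independent. Otherwise $I_S>0$. In particular, three sequences that are pairwise independent but not independent form a connected set.*

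So $K$ is connected as soon as such pairs and triples form a connected hypergraph on $K$.

**Proof of i).** We use block sums, as Daskalakis and Roch (2013) do. If $\{i,j\}$ is not connected, (3) gives $p_{\{i,j\}}\approx q:=p_{\{i\}}\otimes p_{\{j\}}$.

Cut a window of size $m$ into intervals of length $L=\lfloor m^{2/3}\rfloor$. Let $A_s$ and $A'_s$ be the sums of $\varphi$ and $\varphi'$ over the $s$-th interval of the two sequences. Let $T$ be the average of $\operatorname{sign}(A_sA'_s)$.

Under $p$, for the window at $0$, letter positions and block indices differ by $O(\sqrt m)=o(L)$ in probability. By Kolmogorov's inequality, $(A_s,A'_s)$ differs by $o(\sqrt L)$ from the sum of $(\Phi,\Phi')$ over the $s$-th group of $L$ blocks, in probability and uniformly in $s$. These sums are i.i.d. and asymptotically Gaussian, with correlation $\rho\ne0$. So $T\to\frac2\pi\arcsin\rho$ in probability.

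Under $q$ the two sequences are independent. Restarting each at a regeneration, the same central limit theorem gives $\mathbb ET\to0$, uniformly in the location of the window. Apply (M2) to the pair formed by the two independent processes $\Gamma$, one for each sequence. It gives $T=o(1)$ w.o.p., which contradicts Lemma 2. $\square$

For three pairwise independent sequences this test sees nothing. We work instead with the likelihood ratio along the true alignment, which is the size-biased point of view of Birkner (2004).

Let $\theta\in\Theta_{marg}$. Keep only the sequences in $S$, renumbered $1,\dots,k$, and let $p$ be their block law. Define
$$W(z)=\frac{Q_p(X_{1:z})}{f(X_{1:z})},\qquad V_{a,b}=\frac{Q_p(g_{a+1}\cdots g_b)}{f(g_{a+1}\cdots g_b)},\qquad V_n=V_{0,n}=W(Z_n),$$
where $X_{1:z}=(X^i_{1:z_i})_i$. By (1), $V_{a,c}\ge V_{a,b}V_{b,c}$, and $I_S=\sup_nn^{-1}\mathbb E_p\log V_n$.

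**Lemma 4.** *For any number of sequences, if $I_S=0$ then at least one of the following holds:*
$$\sum_nV_n<\infty\quad\mathbb P_p\text{-almost surely},\tag{7}$$
$$\sum_{\|z\|\le M}\mathbb E^\perp W(z)^2\le CM\quad\text{for all }M\ge1.\tag{8}$$

The first step below adapts the use of rare favourable stretches by Junk and Lacoin (2024). The second plays the role of the localization argument of Carmona and Hu (2006).

**Proof.** *Step 1: $\sup_nV_n<\infty$ almost surely.* For any finite $B\subset\mathbb N^k$ and $v>0$,
$$\mathbb E_p\#\{n:Z_n\in B,\ V_n\le v\}\le C\sum_{|x|\in B}Q_p(x)\mathbf 1\{Q_p(x)\le vf(x)\}\le Cv\,\#B.\tag{9}$$
Put $\Lambda_N=\max_{0\le a\le b\le N}(-\log V_{a,b})$. By (9) and a union bound, $\Lambda_N>(k+4)\log N$ has probability $O(N^{-2})$. Since $\Lambda_N\le C\|Z_N\|$ by (1), we get $\mathbb E_p\Lambda_N\le C\log N$.

Now $\log V_N\ge\max\log V_{a,b}-2\Lambda_N$, and $\mathbb E_p\log V_N\le NI_S=0$. Therefore
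$$\mathbb E_p\max_{0\le a\le b\le N}\log V_{a,b}\le C\log N.\tag{10}$$

Suppose that $\mathbb P_p(\sup V_n=\infty)=2\rho>0$. For every $v>1$ there is $T$ such that $V$ reaches $v$ by time $T$ with probability at least $\rho$. By the strong Markov property and supermultiplicativity, it reaches $v^j$ by time $jT$ with probability at least $\rho^j$.

Take $N=jT\lceil\rho^{-j}\rceil$. Independent trials show that the maximum in (10), which is nonnegative, is at least $j\log v$ with probability at least $1/2$. Letting $j\to\infty$ gives $\log v\le2C\log(1/\rho)$. This is false for large $v$.

*Step 2: if $\mathbb E_pV_m>1$ for some $m$, then (7) holds.* Choose $B$ with $b=\mathbb E_p\min(V_m,B)>1$. Fix $v>0$ and $0\le r<m$. Put $U_j=V_{r+jm}$, and let $\sigma$ be the first $j$ with $U_j>v$. On $\{j<\sigma\}$,
$$\mathbb E_p[\min(U_{j+1},vB)\mid g_1,\dots,g_{r+jm}]\ge bU_j.$$
The process $\min(U_j,vB)$ is bounded by $vB$, so summing its drifts gives $(b-1)\mathbb E_p\sum_{j<\sigma}U_j\le vB$. Hence $\sum V_n<\infty$ almost surely on $\{\sup V_n\le v\}$. Step 1 gives (7).

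*Step 3: if $\mathbb E_pV_m\le1$ for all $m$, then (8) holds.* The left side of (8) equals
$$\sum_{\|x\|\le M}\frac{Q_p(x)^2}{f(x)}\le\sum_m\mathbb E_p\big[V_m\mathbf 1\{\|Z_m\|\le M\}\big].$$
Each term on the right is at most $1$. It is also at most $e^{CM-cm}$, because $V_m\le e^{C\|Z_m\|}$ and $\mathbb P_p(\|Z_m\|\le M)\le e^{M-cm}$. $\square$

**Proof of Theorem 2 ii).** Put one block in front of sequences with law $\nu^\perp$. The first letters of the resulting sequences have law $\bar h$, and all other letters are independent of them and i.i.d. with law $f$. If $\bar h_S=f^{\otimes S}$, this operation preserves $\nu^\perp$ on $S$. Iterating it shows that the sequences in $S$ are independent.

Suppose now that $\bar h_S\ne f^{\otimes S}$. Since $I_S$ increases with $S$, we may pass to a subset and assume the following: $k=|S|\in\{2,3\}$, and there are functions $\varphi_i$, centred and of variance one under $f$, such that $\gamma=\int\prod_i\varphi_i\,d\bar h_S\ne0$.

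Let $\gamma(e)$ be the mean of $\prod_i\varphi_i$ under $h_{J(e)}$ if $S\subset J(e)$, and zero otherwise. Then $\gamma=\sum_e\pi(e)\gamma(e)$. We show that (7) and (8) both fail. For a large constant $A$, let
$$B_N=\{z:\ N/2\le z_1\le3N,\ |z_i-z_1|\le A\sqrt N\text{ for all }i\}.$$
Because $k\le3$, we have $\#B_N\le CN^2$.

*Failure of (7).* For large $N$, with probability at least $3/4$ we have $Z_n\in B_N$ for all $N<n\le2N$. By (9), the expected number of $n$ with $Z_n\in B_N$ and $V_n\le\delta/N$ is at most $C\delta N$. For small $\delta$, it follows that $\sum_{N<n\le2N}V_n\ge\delta/2$ with probability at least $1/2$. This excludes (7).

*Failure of (8).* Let $u(z)$ be the probability that $Z$ visits $z$. Let $|e|$ be the increment of $Z$ produced by $e$, and $\pi_0$ the probability that this increment is zero. Put
$$\tilde u(z)=(1-\pi_0)^{-1}\sum_e\pi(e)\gamma(e)\,u(z-|e|).\tag{11}$$
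Then
$$\sum_{z\in B_N}\tilde u(z)=\sum_e\pi(e)\gamma(e)\,\mathbb E\#\{n:|e|+Z_n\in B_N\}.$$
Divided by $N$, the last expectation is bounded uniformly in $e$. For each fixed $e$, its limit points are within $o_A(1)$ of $5/2$, where the error does not depend on $e$ and vanishes as $A\to\infty$.

Fix $A$ large. Then $|\sum_{B_N}\tilde u|\ge|\gamma|N$ for large $N$, and Cauchy–Schwarz gives $\sum_{B_N}\tilde u^2\ge c$. Let $\mathcal D$ be the union of the disjoint boxes $B_N$, for $N$ a power of $8$ in $[R,R^{1.1}]$. We obtain
$$\sum_{z\in\mathcal D}\tilde u(z)^2\ge c\log R.\tag{12}$$

Take $j=\lceil\log R\rceil$, and consider points $0=y^1,y^2,\dots,y^{j+1}=z$ with increments in $\mathcal D$. They satisfy $\|z\|\le M:=CjR^{1.1}$. Call the letters $X^i_{y^l_i+1}$, $l\le j$, *selected*, and put
$$\Omega_y=\prod_{l\le j}\prod_i\varphi_i(X^i_{y^l_i+1}).$$
These functions are orthonormal under $\nu^\perp$, and
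$$\mathbb E^\perp[W(z)\Omega_y]=\mathbb E_p[\mathbf 1\{Z\text{ visits }z\}\,\Omega_y].$$

Given the homology structure, $\Omega_y$ has mean zero unless every selected letter shares its column with another selected letter. Suppose that letters with different indices $l$ share a column. Then $Z$ visits a point of norm at most $M$ with two coordinates differing by at least $R/4$. By Bernstein's inequality, this has probability at most $e^{-\sqrt R}$.

Otherwise, since $k\le3$, the $k$ letters with index $l$ lie in a single column, for each $l$. The Markov property gives
$$\mathbb E^\perp[W(z)\Omega_y]=\prod_{l\le j}\tilde u(y^{l+1}-y^l)+O(C^je^{-\sqrt R}).$$
There are at most $R^{Cj}$ choices of the points. By Bessel's inequality and (12),
$$\sum_{\|z\|\le M}\mathbb E^\perp W(z)^2\ge\tfrac12(c\log R)^j-o(1).$$
This grows faster than every power of $R$, so (8) fails. Lemma 4 gives $I_S>0$.

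Finally, if three sequences are pairwise independent, then $H_{S'}+H_{S\setminus S'}-H_S=I_S$ for every nonempty proper subset $S'$. So $S$ is connected. $\square$

## 5 The case of four or more sequences

Call a function on $\mathcal A^J$ *degenerate* if its $f$-average in each single coordinate is zero.

**Theorem 3.** *Let $k\ge4$, and fix $\pi$ and $f$ satisfying the conditions of $\Theta_0$.*

*i) There is $\delta>0$ with the following property. Suppose that $\theta\in\Theta_{marg}$, that any three or fewer coordinates of each $h_J$ are independent, and that $|h_J/f^{\otimes J}-1|\le\delta$ for all $J$. Then $\nu_\theta$ is equivalent to $\nu^\perp$, and $I_K=0$.*

*ii) Let $\psi$ be degenerate on $\mathcal A^K$, with variance one under $f^{\otimes K}$. For $0\le\varepsilon<\varepsilon_{\max}=1/\max(-\psi)$, define $\theta_\varepsilon$ by*
$$h_K=f^{\otimes K}(1+\varepsilon\psi),\qquad h_J=f^{\otimes J}\quad(J\neq K).$$
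*There is $\varepsilon_c\in(0,\varepsilon_{\max}]$ such that $\nu_{\theta_\varepsilon}$ is equivalent to $\nu^\perp$ for $\varepsilon<\varepsilon_c$, and $D(\theta^\perp|\theta_\varepsilon)>0$ if and only if $\varepsilon>\varepsilon_c$. In the latter case $\theta_\varepsilon$ is connected. Moreover, $\varepsilon>\varepsilon_c$ whenever $\pi(J(e)=K)\,\mathrm{KL}(h_K\,\|\,f^{\otimes K})$ exceeds the entropy of $\pi$.*

The sequences in Theorem 3 are dependent whenever $\bar h\ne f^{\otimes K}$, in particular for every $\varepsilon>0$. Indeed, $\nu_\theta$ is preserved by putting a block in front, while $\nu^\perp$ then is not.

**Proof.** We start with three observations.

*Two alignments meet finitely often.* Let $|J|\ge4$, and let $Z,Z'$ be independent copies of the walk projected on $J$. Their steps include $0$ and the unit vectors, so
$$\mathbb P(Z_n=Z'_{n'})\le C(1+n\vee n')^{-2}.$$
By Bernstein's inequality, the pairs with $|n-n'|>(n\vee n')^{0.6}$ contribute a finite sum. Hence the number $T_J$ of points common to the two ranges has finite mean. Both walks restart at each common point, so $T_J$ is geometric. For $J=K$ we get $\sum_zu(z)^2<\infty$.

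*A second moment identity.* Let $\mathcal C,\mathcal C'\subset\mathbb N^J$ be finite sets, each strictly increasing in every coordinate. Let $\chi_y,\chi'_y$ be degenerate functions of $(X^i_{y_i+1})_{i\in J}$. Then
$$\mathbb E^\perp\Big[\prod_{y\in\mathcal C}(1+\chi_y)\prod_{y\in\mathcal C'}(1+\chi'_y)\Big]=\prod_{y\in\mathcal C\cap\mathcal C'}(1+\mathbb E^\perp\chi_y\chi'_y).\tag{13}$$
In the expansion, a subset of $\mathcal C$ and a subset of $\mathcal C'$ contribute only if they involve the same letters. By monotonicity, they are then equal.

*Absolute continuity suffices.* Let $L_N$ be the density of $X[0,N]$ under $\theta$ with respect to $\nu^\perp$. Changing one letter changes $L_N$ by a bounded factor. So $\{\lim L_N>0\}$ is a tail event, and $\nu_\theta\ll\nu^\perp$ implies equivalence by Kolmogorov's zero–one law. It also implies $I_K=0$, by Theorem 1 ii).

**Part i).** We use the second moment method, as in Bolthausen (1989). To apply (13), we first place the dependences on different sets $J$ in separate layers.

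Let $\mathcal J$ be the family of subsets of $K$ with at least four elements, and $t=\#\mathcal J$. Consider a model with the same $\pi$ and alphabet $\mathcal A^{\mathcal J}$, whose $t$ layers are independent given the homology structure. In a column present in the sequences $J'$, layer $J$ has density $1+\chi_{J',J}$ with respect to $f^{\otimes J'}$. Here $\chi_{J',J}$ is a degenerate function on $\mathcal A^J$ if $J\subset J'$, and is zero otherwise. Inserted letters have law $f$ in every layer.

Now keep one uniformly chosen layer of each letter, independently. The resulting column has density
$$\sum_{\mathcal F}\ \prod_{J\in\mathcal F}t^{-|J|}\chi_{J',J},$$
where $\mathcal F$ ranges over families of disjoint members of $\mathcal J$. Its degenerate component on $J$ is $t^{-|J|}\chi_{J',J}$, plus products involving smaller sets.

By assumption, $h_{J'}/f^{\otimes J'}-1$ is a sum of degenerate components on members of $\mathcal J$. We can therefore solve for the $\chi_{J',J}$, by induction on $|J|$, so that the resulting column has law $h_{J'}$. The solutions are $O(\delta)$, so the layered model exists for small $\delta$.

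By (13), the density of a window in the layered model has second moment at most
$$\mathbb E\prod_{J\in\mathcal J}(1+C\delta^2)^{T_J}.$$
For small $\delta$ this is finite, by Hölder's inequality. The layered law is thus absolutely continuous with respect to the product law. This property survives the choice of layers.

**Part ii).** Let $\psi_y$ be $\psi$ evaluated at $(X^i_{y_i+1})_i$. A column is *full* if $J(e)=K$. Define $\tilde u$ by (11) with $\gamma(e)=\mathbf 1\{J(e)=K\}$. Expanding the product over full columns gives the orthogonal expansion
$$W(z)=\sum_{j\ge0}\varepsilon^j\sum_{y^1<\dots<y^{j+1}=z}u(y^1)\prod_{l\le j}\tilde u(y^{l+1}-y^l)\,\psi_{y^l}.$$
Put $\varepsilon_2=(\sum\tilde u^2)^{-1/2}$, which is positive because $\sum u^2<\infty$.

If $\varepsilon<\varepsilon_2$, then
$$\sum_n\mathbb E_pV_n=\frac{1}{1-\pi_0}\sum_z\mathbb E^\perp W(z)^2=\frac{\sum u^2}{1-\pi_0}\sum_{j\ge0}(\varepsilon/\varepsilon_2)^{2j}<\infty,$$
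so (7) holds. If $\varepsilon>\varepsilon_2$, restrict the increments to a finite set on which $\varepsilon^2\sum\tilde u^2>1$. The left side of (8) then grows exponentially, so (8) fails.

We next show that (7) implies $\nu_{\theta_\varepsilon}\ll\nu^\perp$. The density $L_N$ is the average, over an independent homology structure with walk $Z'$, of the product of $1+\varepsilon\psi_y$ over its full columns inside $X[0,N]$. Decompose according to the last point of $[0,N]^k$ that $Z'$ shares with the true walk $Z$. This gives
$$L_N\le\sum_nV_nR_{n,N}.$$
Here $R_{n,N}$ is the same average for a walk started at $Z_n$, restricted to the event that it shares no further point of $[0,N]^k$ with $Z$.

Such a walk shares at most one full column with the true alignment, namely the one starting at $Z_n$. Condition on both homology structures and apply (13) to the letters after $Z_n$. We obtain
$$\mathbb E_p[R_{n,N}\mid g_1,\dots,g_n]\le1+\varepsilon^2.$$
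Keeping only the terms with $\sum_{a\le n}V_a\le B$ and using Markov's inequality,
$$\mathbb P_p(L_N>s)\le\mathbb P_p\Big(\sum_nV_n>B\Big)+\frac{(1+\varepsilon^2)B}{s}.$$
Under (7), $(L_N)$ is thus tight under $\mathbb P_p$. Equivalently, it is uniformly integrable under $\nu^\perp$, which gives absolute continuity.

Resample each letter of $X^1$ from $f$, independently with probability $1-\rho$. This changes $\varepsilon$ into $\rho\varepsilon$ and preserves $\nu^\perp$. So the values of $\varepsilon$ with $\nu_{\theta_\varepsilon}\ll\nu^\perp$ form an interval. Let $\varepsilon_c$ be its supremum. We have shown that $\varepsilon_c\ge\min(\varepsilon_2,\varepsilon_{\max})>0$.

For $\varepsilon_c<\varepsilon<\varepsilon_{\max}$, both (7) and (8) fail, so $I_K>0$ by Lemma 4. Any $k-1$ of the sequences are independent, so $K$ is then connected. Each $\mathbb E_p\log V_n$ is continuous in $\varepsilon$, by dominated convergence. Hence $I_K$ is lower semicontinuous, and it vanishes at $\varepsilon_c$ when $\varepsilon_c<\varepsilon_{\max}$.

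Finally, keeping only the true homology structure in $Q_p(g_1)$ gives
$$I_K\ge\mathbb E_p\log V_1\ge\pi(J(e)=K)\,\mathrm{KL}(h_K\,\|\,f^{\otimes K})+\sum_e\pi(e)\log\pi(e).\qquad\square$$

## 6 Examples

### 6.1 The simulated model of Arribas-Gil

Take TKF91 with rate $\lambda>0$ on a star with unit branch lengths, and the Felsenstein81 substitution model with rate $\alpha>0$ and known $f$. By Theorem 2, every pair of sequences is connected.

Let $\varphi$ be centred with variance one. The sums of $\varphi(X_a)$ in two sequences have asymptotic covariance $e^{-2(\lambda+\alpha)}$. For the sums of $\varphi(X_a)\varphi(X_{a+1})$, we count adjacent matches, allowing between them any number of ancestral positions that leave no letter in either sequence. The covariance is
$$\frac{e^{-4(\lambda+\alpha)}}{(1+\lambda)^2}\sum_{j\ge0}\Big(\frac{\lambda}{1+\lambda}\Big)^{2j}=\frac{e^{-4(\lambda+\alpha)}}{1+2\lambda}.$$
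Both covariances are linear combinations of word cumulants of the pair, and together they determine $(\lambda,\alpha)$. Since $D=0$ passes to marginals, the divergence property holds throughout this model, as the simulations of Arribas-Gil (2009) suggested.

### 6.2 Three pairwise independent DNA sequences

Let $\chi_1,\chi_2,\chi_3$ be the $\pm1$ codings of the three balanced bipartitions of $\{A,C,G,T\}$, with $\chi_1\chi_2\chi_3=1$. Let the root letter $R$ be uniform, and let branch $i$ have the transition matrix $(1+\rho\chi_i(R)\chi_i(x))/4$, with $0<\rho<1$. Then
$$h_{\{1,2,3\}}(x^1,x^2,x^3)=4^{-3}\big(1+\rho^3\chi_1(x^1)\chi_2(x^2)\chi_3(x^3)\big).$$
Any two of the sequences are independent, so no pair carries evidence of homology. By Theorem 2, the three-sequence likelihood separates them from unrelated sequences at an exponential rate, for every $\rho$ and every TKF91 rate $\lambda>0$.

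### 6.3 A flat likelihood

Take $\mathcal A=\{\pm1\}$, $f$ uniform and $\psi=x^1\cdots x^k$, with $k\ge4$ and TKF91 indels. For small $\lambda$, Theorem 3 gives $0<\varepsilon_c<1$. The joint cumulant of the $k$ letter sums is $\varepsilon\,\pi(J(e)=K)$, so it determines $\varepsilon$.

Nevertheless, Theorem 1 gives $D(\theta_{\varepsilon'}|\theta_\varepsilon)=0$ for all $\varepsilon,\varepsilon'\le\varepsilon_c$. When $\varepsilon>\varepsilon_c$, it gives $D(\theta_{\varepsilon'}|\theta_\varepsilon)>0$ for every $\varepsilon'\neq\varepsilon$.

## 7 Discussion

For admissible laws, the limiting likelihood identifies the components of the sequences and the word cumulants inside each component, and nothing else. Theorem 2 gives explicit conditions under which there is a single component. Theorem 3 shows that, from four sequences on, the components cannot in general be read from polynomial identities in the emission parameters: along a line, the divergence rate can vanish on an interval and be positive beyond it.

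The exponential moment condition excludes heavy-tailed indel lengths. Theorem 2 ii) and Theorem 3 concern the star model in $\Theta_{marg}$. Our statements on equivalence of laws concern sequences read from one known homologous position, and do not cover the additional observation of a homologous end point.

The main question left open is whether $D(q|p)=0$ always implies that $\nu_p$ and $\nu_q$ are equivalent. We have proved this when $p$ is connected, and within the families of Theorem 3 ii) away from $\varepsilon_c$. By Theorem 1, the general case amounts to showing that $\nu_p$ is equivalent to the product of the laws of its components.

## References

Arribas-Gil, A. (2009). Parameter estimation in multiple-hidden i.i.d. models from biological multiple alignment. arXiv:0909.0639.

Arribas-Gil, A., Gassiat, E. and Matias, C. (2006). Parameter estimation in pair-hidden Markov models. *Scand. J. Statist.* 33, 651–671.

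Birkner, M. (2004). A condition for weak disorder for directed polymers in random environment. *Electron. Commun. Probab.* 9, 22–25.

Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123, 529–534.

Carmona, P. and Hu, Y. (2006). Strong disorder implies strong localization for directed polymers in a random environment. *ALEA* 2, 217–229.

Comets, F. and Vargas, V. (2006). Majorizing multiplicative cascades for directed polymers in random media. *ALEA* 2, 267–277.

Daskalakis, C. and Roch, S. (2013). Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis. *Ann. Appl. Probab.* 23, 693–721.

Feldman, J. (1976). New K-automorphisms and a problem of Kakutani. *Israel J. Math.* 24, 16–38.

Ganesh, A. and Zhang, Q. (2019). Optimal sequence length requirements for phylogenetic tree reconstruction with indels. *Proc. 51st STOC*. arXiv:1811.01121.

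Imbrie, J. Z. and Spencer, T. (1988). Diffusion of directed polymers in a random environment. *J. Statist. Phys.* 52, 609–626.

Jeong, R. and Pernice, F. (2026). The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234.

Junk, S. and Lacoin, H. (2024). Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562.

Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B* 30, 499–510.

Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.* 294, 471–503.

Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley.

Thatte, B. D. (2006). Invertibility of the TKF model of sequence evolution. *Math. Biosci.* 200, 58–75.

Thorne, J. L., Kishino, H. and Felsenstein, J. (1991). An evolutionary model for maximum likelihood alignment of DNA sequences. *J. Mol. Evol.* 33, 114–124.

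Xue, A., Legried, B. and Fan, W.-T. L. (2024). Joint identifiability of ancestral sequence, phylogeny and mutation rates under the TKF91 model. arXiv:2410.09620.
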